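\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\rr}{\mathbb R}
\newcommand{\Xk}{\tilde X}
\newcommand{\xk}{\tilde x}

\title{Counting Queries in Metropolized Knockoff Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Metropolized knockoff sampler generates exact knockoffs from evaluations of an unnormalized density. The main efficiency theorem of Bates, Cand\`es, Janson and Wang states that $O(p2^w)$ evaluations suffice for a graphical model with $p$ variables and a junction tree of width $w$. Its proof follows the conditional independence structure through every stage of the sampler. This paper gives a short proof that avoids this analysis. The sampler explores the density one coordinate change at a time, the resulting density ratios are local, and no ratio has to be measured twice. The argument gives the explicit bound $1+p2^w$, needs no compatibility condition on the proposals, and allows the density to vanish. We also give short proofs of the accompanying running time bound and of the exponential lower bound for general samplers.
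\end{abstract}

\section{Introduction}

The knockoff filter \citep{BC,CFJL} selects variables with false discovery rate control by comparing each covariate with a synthetic copy. A random vector $\Xk\in\rr^p$ is a \emph{knockoff} for $X\in\rr^p$ if, for every $j$, exchanging $X_j$ and $\Xk_j$ leaves the law of $(X,\Xk)$ unchanged. Useful knockoffs are hard to produce. \citet{BCJW}, henceforth BCJW, introduced a general sampler, called Metro, which accesses the law of $X$ only by querying an unnormalized density $\Phi$.

A direct implementation of Metro makes exponentially many queries. Theorem~2 of BCJW, which they present as their main result on efficiency, reduces the number to $O(p2^w)$ when $\Phi$ factors over a graph with a junction tree of width $w$. Their proof uses three lemmas on junction trees, an induction that identifies the coordinates on which each step of Metro depends, and a dynamic program that matches tables of conditional probabilities across the tree.

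\subsection{Our contribution}

We observe that the query bound is a property of $\Phi$ itself. To prove it, one need not know which coordinates the intermediate conditional laws depend on.

\begin{enumerate}
\item {\bf A simpler proof of the efficiency theorem.} We run the direct implementation and remember the density ratios it has seen (Theorem~\ref{thm:upper}). This replaces both the induction and the dynamic program. The junction tree appears only at the end, to bound a vertex degree. The conclusion is stronger than that of BCJW, and it holds under fewer assumptions.

\item {\bf Short proofs of the companion bounds.} BCJW supplement their theorem with a count of arithmetic operations and with a lower bound for all samplers. We prove these as Proposition~\ref{prop:time} and Theorem~\ref{thm:lower}. For these two results the central ideas are theirs, and we shorten the execution. Neither is used in the proof of Theorem~\ref{thm:upper}.
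\end{enumerate}
No proof below relies on a cited result. We do not revisit the sequential characterization of knockoffs or the validity of Metro (Theorem~1 and Corollary~1 of BCJW), which already have brief proofs and play no role in counting queries.

\subsection{Related literature}

The closest work is BCJW, and we know of no other proofs of its complexity theorems. Metro builds on the sequential construction of \citet{CFJL}. \citet{BDLPR} give a different characterization of knockoff distributions, together with further constructions.

The ingredients of our argument are classical. Recovering a joint density from single-coordinate ratios goes back to \citet{Brook}, and the locality of these ratios in a graphical model is central to \citet{Besag}. \citet{AKN} use local ratios, relative to a fixed reference point, to learn factor graphs. Our final count is the one used to bound the number of cliques in a degenerate graph; see \citet[Proposition~2]{Wood}. The one fact we need about junction trees, \eqref{eq:tree} below, is standard, and versions of it appear in Lemmas~1--3 of BCJW. What we add is the observation that these ingredients alone bound the queries of Metro.

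\section{The sampler}

\subsection{Algorithm description}

Given $X=x$, Metro treats $j=1,\dots,p$ in turn. At step $j$ it draws a proposal $x_j^*$ and either accepts it, setting $\xk_j=x_j^*$, or rejects it, setting $\xk_j=x_j$. We call the proposals and decisions made so far the \emph{history}. Fix a run of the algorithm and use the following notation.
\begin{itemize}
\item For a set $S$ of indices, $x^S$ is the vector $x$ with $x_k$ replaced by $x_k^*$ for each $k\in S$. We write $S+j$ for $S\cup\{j\}$.
\item $q_j(\cdot\mid z)$ is the proposal density at step $j$ when the input is $z$ and the history is the observed one.
\item For $S\subseteq\{j,\dots,p\}$, $f_j(S)$ is the unnormalized joint density of the input $x^S$ and the observed history of steps $1,\dots,j-1$. That is, it is $\Phi(x^S)$ times the likelihood that Metro produces this history from $x^S$.\footnote{Decisions are measured with counting measure. Since $x^S$ and $x$ agree in their first $j-1$ coordinates, fixing the history is the same as fixing $(X^*_{1:(j-1)},\Xk_{1:(j-1)})$, which is how BCJW write it.}
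\end{itemize}
By definition, Metro accepts at step $j$ with the Metropolis--Hastings probability
\begin{equation}\label{eq:accept}
\min\left(1,\ \frac{f_j(\{j\})\,q_j(x_j\mid x^{\{j\}})}{f_j(\emptyset)\,q_j(x_j^*\mid x)}\right).
\end{equation}
The denominator is proportional to the density of what has actually been observed, so it is almost surely positive.

\subsection{A two-term recursion}

Let $S\subseteq\{j+1,\dots,p\}$ and put
\[
a=f_j(S)\,q_j(x_j^*\mid x^S),\qquad b=f_j(S+j)\,q_j(x_j\mid x^{S+j}).
\]
Thus $a$ is the joint density of the input $x^S$, the first $j-1$ steps and the proposal $x_j^*$. By \eqref{eq:accept} applied to the input $x^S$, this proposal is accepted with probability $\min(1,b/a)$ when $a>0$. The chain rule therefore gives
\begin{equation}\label{eq:rec}
f_1(S)=\Phi(x^S),\qquad
f_{j+1}(S)=
\begin{cases}
\min(a,b) & \text{if step $j$ accepted},\\
a-\min(a,b) & \text{if step $j$ rejected},
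\end{cases}
\end{equation}
which is also correct when $a=0$.\footnote{If the acceptance probabilities are multiplied by $\gamma\in(0,1]$, as BCJW allow, replace $\min(a,b)$ by $\gamma\min(a,b)$. The proofs are unchanged.} Unwinding \eqref{eq:rec} evaluates \eqref{eq:accept}. At step $j$ this involves only subsets of $\{1,\dots,j\}$, and hence only proposals that have already been drawn.

\section{Graphical models and complexity}

Suppose from now on that the density of $X$ is proportional to
\begin{equation}\label{eq:factor}
\Phi(z)=\prod_{c\in C}\phi_c(z_c),
\end{equation}
where $C$ lists the maximal cliques of a known graph $G$ on $\{1,\dots,p\}$. The factors are nonnegative and may vanish. A query returns the value of $\Phi$ at one point; the individual factors are not available.

\subsection{Query complexity of Metro}

Let $L_j$ be the set of neighbors of $j$ in $G$ that are sampled later than $j$. The sizes of these sets will control the number of queries. BCJW choose the sampling order as follows.

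\begin{defi}[Junction tree order]\label{def:tree}
A \emph{junction tree} for $G$ is a tree $T$ whose vertices, called \emph{bags}, are subsets of $\{1,\dots,p\}$, such that each edge of $G$ lies in a bag and the bags containing any given index form a nonempty subtree. Its \emph{width} $w$ is one less than the largest size of a bag.

To order the variables, delete the bags one leaf at a time. On deleting a bag, list in any order its elements that are absent from its remaining neighbor, or all its elements if it is the last bag. Number the variables as listed, and let $V_j$ be the bag whose deletion lists $j$.
\end{defi}

\begin{thm}[Query complexity of Metro]\label{thm:upper}
Assume \eqref{eq:factor}, and assume that the proposal densities can be sampled from and evaluated without querying $\Phi$. For any order of the variables, Metro can be run with at most
\[
1+\sum_{j=1}^p 2^{|L_j|}
\]
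queries of $\Phi$. For the order given by a junction tree of width $w$, this is at most $1+p2^w$.
\end{thm}

\begin{proof}
\emph{Which values are needed.} Query $\Phi(x)$. Evaluate each acceptance probability by unwinding \eqref{eq:rec}, with one rule: compute $f_j(S)$ before $f_j(S+j)$, and if $f_j(S)=0$, return $f_{j+1}(S)=0$ at once. Every nonempty set met in this process is created as $S+j$, with $S\subseteq\{j+1,\dots,p\}$, after $f_j(S)$ has been found positive. Computing $f_j(S)$ involves computing $f_{j-1}(S),\dots,f_1(S)=\Phi(x^S)$, and the result is positive only if all of these are. So whenever $\Phi(x^{S+j})$ is needed, $\Phi(x^S)$ is already known and positive.

\emph{Which values must be queried.} Since $\Phi(x^S)>0$, we may cancel the factors that do not involve $j$:
\begin{equation}\label{eq:ratio}
\frac{\Phi(x^{S+j})}{\Phi(x^S)}=\prod_{c\ni j}\frac{\phi_c(x_c^{S+j})}{\phi_c(x_c^S)}.
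\end{equation}
The right side depends on $S$ only through $S\cap L_j$. Keep a table of these ratios, indexed by $(j,S\cap L_j)$, for the whole run. When $\Phi(x^{S+j})$ is needed and its entry is filled, multiply the entry by $\Phi(x^S)$. Otherwise, query $\Phi(x^{S+j})$ and fill the entry. Each query after the first fills a new entry, and there are $\sum_j2^{|L_j|}$ entries.

\emph{The size of $L_j$.} For a junction tree order, we claim that
\begin{equation}\label{eq:tree}
\text{if $j<k$ and some bag $W$ contains both $j$ and $k$, then $k\in V_j$.}
\end{equation}
Root $T$ at the last bag deleted. Each other bag is deleted before its parent, which is its remaining neighbor at that time. Hence $V_j$ is the top of the subtree of bags containing $j$, and likewise for $V_k$. The path from $W$ to the root thus meets both, and it meets $V_j$ no later than $V_k$ because $j<k$. All bags on the path from $W$ to $V_k$ contain $k$, which proves \eqref{eq:tree}. As every edge lies in a bag, we get $L_j\subseteq V_j\setminus\{j\}$ and $|L_j|\le w$.
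\end{proof}

This contains Theorem~2 of BCJW. The acceptance probabilities are computed exactly, so the law of the output is unchanged. BCJW also assume that the proposals are \emph{faithful}, a symmetry condition which makes the output a valid knockoff, and \emph{compatible} with $T$, a condition recalled below. The count uses neither. The first bound can also be far smaller than the second. An $n\times n$ grid has treewidth $n$, but sampling row by row gives $|L_j|\le2$, so $1+4p$ queries suffice.

\paragraph{Densities with zeros.}
It matters that each ratio is measured at a point that the recursion actually reaches. The proof in BCJW queries only points that differ from $x$ within a single bag, and these need not suffice when $\Phi$ has zeros. On $\{0,1\}^3$, take
\[
\Phi(z)=\theta^{z_1}\mathbf 1\{z_1\le z_2\le z_3\},\qquad 0<\theta<1,
\]
with bags $\{1,2\}$ and $\{2,3\}$, input $x=(0,0,0)$, and proposals that flip the current bit. The first two steps reject. By \eqref{eq:rec}, $f_2(\{3\})=1$ and $f_2(\{2,3\})=1-\theta$, so the third step accepts with probability $\theta$. Yet $\Phi$ depends on $\theta$ only at $(1,1,1)$. Theorem~\ref{thm:upper} covers such densities.

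\subsection{Time complexity of Metro}

Theorem~\ref{thm:upper}, like the theorem of BCJW, is a statement about queries. The recursion in its proof may still perform exponentially many arithmetic operations. Compatibility is what prevents this.

\begin{defi}[Compatibility]
The proposals are \emph{compatible} with $T$ if, given the history, $q_j(\cdot\mid z)$ depends only on the coordinates of $z$ in $\{1,\dots,j-1\}\cup V_j$.
\end{defi}

\begin{prop}[Running time]\label{prop:time}
In the setting of Theorem~\ref{thm:upper}, use the order given by a junction tree $T$ of width $w$, and proposals compatible with $T$. Suppose that querying $\Phi$, drawing a proposal and evaluating a proposal density each cost at most $\tau$, and that arithmetic operations and table accesses have unit cost. Then Metro can be run at cost $O(p(p+\tau)2^w)$, with $O(p2^w)$ queries.
\end{prop}

This recovers the operation count that BCJW record after their proof. The argument is in Appendix~\ref{app:time}.

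\subsection{Query complexity of general samplers}

We now turn to the lower bound, which concerns arbitrary procedures.

\paragraph{Oracle model.}
A procedure is given $G$, the support of $\Phi$, and a draw $X$ whose density with respect to a fixed measure $\mu$ is proportional to $\Phi$. It may randomize and may query $\Phi$ adaptively. Almost surely, it stops after a finite number $N$ of queries and returns $\Xk$.

\begin{thm}[Lower bound; Theorem~3 and Corollary~2 of BCJW]\label{thm:lower}
Suppose that a procedure in the oracle model returns a knockoff for $X$ for every $\Phi$ of the form \eqref{eq:factor}. Then for every such $\Phi$ and every $c\in C$,
\[
N\ge 2^{\#\{j\in c\,:\,X_j\ne\Xk_j\}}-1\qquad\text{almost surely}.
\]
In particular, if $G$ is complete, then $N\ge2^{\#\{j\,:\,X_j\ne\Xk_j\}}-1$ almost surely.
\end{thm}

On the complete graph, changing every coordinate thus takes at least $2^p-1$ queries, while Theorem~\ref{thm:upper} runs Metro with at most $2^p$.

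The proof is in Appendix~\ref{app:lower}. It uses the device of BCJW, which is to lower the density on a region that the procedure has not inspected. We apply it with the random seed held fixed and the measures left unnormalized. This removes the conditioning on $(X,\Xk)$, the separate discrete and continuous cases, and the reduction from a general graph to a complete one.

\section{Discussion}

The efficiency of Metro has two sources. Few queries are needed because single-coordinate ratios of $\Phi$ are local in $G$. Few arithmetic operations are needed because, for compatible proposals, the factors created by earlier steps stay within the bags of a junction tree. The original proof obtains the query bound from the second mechanism, although the first is enough. The grid example shows that the two can give very different bounds. It would be interesting to know whether knockoffs of comparable quality can be sampled on such graphs with little arithmetic as well.

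\appendix

\section{Proofs of the companion bounds}

\subsection{Running time}\label{app:time}

The factors $F_j$ below, and the fact that they are local, are due to BCJW. We compute them only on demand, which handles zeros and proposals not yet drawn.

\begin{proof}[Proof of Proposition~\ref{prop:time}]
We show by induction on $j$ that there are functions $F_1,F_2,\dots$ with
\begin{equation}\label{eq:product}
f_j(S)=\Phi(x^S)\prod_{k<j}F_k(S\cap V_k),\qquad S\subseteq\{j,\dots,p\}.
\end{equation}
This holds for $j=1$. Assume it for $j$, and take $S\subseteq\{j+1,\dots,p\}$ with $f_j(S)>0$. By \eqref{eq:rec}, the quotient $f_{j+1}(S)/f_j(S)$ is determined by the two proposal densities and the ratio $f_j(S+j)/f_j(S)$. The proposal densities depend only on $S\cap V_j$, by compatibility. In the ratio, all factors cancel except the $\phi_c$ with $j\in c$ and the $F_k$ with $j\in V_k$. Any element of $S$ in such a $c$ or $V_k$ shares a bag with $j$, so it lies in $V_j$ by \eqref{eq:tree}. The quotient is therefore a function $F_j(S\cap V_j)$; set $F_j=0$ at arguments not obtained in this way. Since $f_j(S)=0$ implies $f_{j+1}(S)=0$, this proves \eqref{eq:product} for $j+1$.

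Now store the values of the $F_k$ in a table, initially empty. To compute $f_j(S)$, query $\Phi(x^S)$ and multiply out \eqref{eq:product} in increasing order of $k$, stopping if the product becomes zero. If the entry $F_k(S\cap V_k)$ is missing, the current product is $f_k(S)>0$, so one recursive call for $f_k(S+k)$ and two proposal evaluations fill the entry through \eqref{eq:rec}. That call uses only $F_1,\dots,F_{k-1}$, so no entry is computed twice. The table has at most $p2^w$ entries, because $S\cap V_k\subseteq V_k\setminus\{k\}$. Including the $2p$ calls made by \eqref{eq:accept}, there are at most $2p+p2^w$ calls. Apart from its own recursive calls, each makes one query and costs $O(p+\tau)$.
\end{proof}

\subsection{Lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Regard the procedure as deterministic given a seed $U\sim\nu$ independent of $X$. The finite measure $m=(\Phi\,d\mu)\otimes\nu$ is proportional to the law of $(X,U)$. Let $Q$ be the set consisting of $X$ and all queried points. Fix $S\subseteq c$, and let $Z$ be $X$ with $X_j$ replaced by $\Xk_j$ for $j\in S$. By the knockoff property, $Z$ has the same law as $X$.

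Let $B=\{z:z_c\in R\}$, where $R\subseteq\rr^c$ is an open box with rational corners. Let $E$ be the set of pairs $(x,u)$ on which the run with oracle $\Phi$ stops with
\[
Z\in B\qquad\text{and}\qquad Q\cap B=\emptyset.
\]
For $0<t<1$, multiply $\Phi$ by $t$ on $B$. The resulting density $\Phi_t$ has the same support and still has the form \eqref{eq:factor}. Write $m_t$ and $Z_t$ for the corresponding measure and vector. For $(x,u)\in E$, every query receives the same answer as before, so the run is unchanged and $Z_t\in B$. Also $x\notin B$, so $m_t$ and $m$ agree on $E$. The knockoff property for $\Phi_t$ now gives
\[
m(E)=m_t(E)\le m_t(Z_t\in B)=m_t(X\in B)=t\,m(X\in B).
\]
Letting $t\to0$ shows that $m(E)=0$.

If $Z_c$ lies outside the finite set $\{z_c:z\in Q\}$, then some rational box contains $Z_c$ and misses that set. There are countably many boxes and finitely many $S$. So almost surely, $Z_c\in\{z_c:z\in Q\}$ for all $S\subseteq c$ simultaneously. As $S$ varies, $Z_c$ takes $2^{\#\{j\in c:X_j\ne\Xk_j\}}$ distinct values, while $|Q|\le N+1$.
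\end{proof}

\end{document}
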